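# COUNTING BUMPS: A SHORTER PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fraiman and Meloche (1999) estimate the number of modes of a density $f$ by counting the downward passages of an estimate of $f'$ through a band $[-\epsilon,\epsilon]$. This note gives short proofs of their consistency theorem and confidence interval for differentiable densities on the line, with finitely many modes required for exact recovery. It also proves their exponential bounds for histogram and kernel estimates, for i.i.d. data with $f''$ or $f'''$ bounded. The counts tolerate twice the error allowed in the original proof, and this margin lets Doob's inequality replace the Dvoretzky–Kiefer–Wolfowitz inequality, with no loss in the bounds. Their impossibility theorem for bounded continuous densities is obtained from one mixture of triangles, without Baire category.

*Key words and phrases:* Number of modes, downcrossings, confidence intervals, reverse martingale, consistent estimation.

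## 0. Introduction

This note concerns the method of Fraiman and Meloche (1999), cited below as FM, for inference on the number of modes of a density. Their main result (Theorems 2.4 and 2.5) says that a uniformly accurate estimate of $f'$ recovers a finite number of modes and gives a confidence interval for the number of substantial ones. Their Theorems 3.3 and 3.6 attach exponential probability bounds to these statements. Their Theorem 1.5 is a negative counterpart. We prove all five.

As in FM, a *mode* of $f$ is a maximal closed interval, possibly a point, consisting of local maxima, and $\rho^*(f)$ is the number of modes. A *flat* is an interval of positive length on which $f$ is constant. We write $\mathcal{CD}(\mathcal I)$ for the bounded continuous densities on an interval $\mathcal I$, and $\|\cdot\|_\infty$ for the supremum norm.

Donoho (1988) is the basic reference for one-sided inference on $\rho^*$. Bauer *et al.* (2017) derive similar bounds for thresholded mode counts in regression from a stability inequality. The deterministic part of our proof is of this kind. It is FM's own mechanism, shortened and stated without loss in the constant. The real savings are the following.

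- FM use the inequality of Dvoretzky *et al.* (1956), abbreviated DKW, with its sharp exponent. Doubling the tolerated error makes a quarter of that exponent sufficient, and this weaker inequality takes one paragraph to prove.
- The histogram and kernel estimates have a common form, so one integration-by-parts lemma treats both.
- FM prove their negative result by the Baire category method of LeCam and Schwartz (1960) and four approximation arguments. One pointwise inequality between mixtures replaces all of this.

The probabilistic devices are not new. The martingale in Lemma 3.1 is classical (Shorack and Wellner (1986)). Daskalakis *et al.* (2011, Appendix A) use such martingales to prove a DKW inequality with weaker constants, and Reeve (2024) obtains the sharp inequality from an exponential martingale and a further optimization argument. Lemma 1.1 is a version of the standard diagonal construction against a given sequence of tests. The closest work on untestable classes of densities is Devroye and Lugosi (2002); see Sutherland (2026, Section 6) for a recent use of the construction.

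Section 1 proves the negative result. Section 2 treats an arbitrary estimate of the derivative of a differentiable density on $\mathbb R$. Section 3 gives the exponential bounds for i.i.d. observations when $f''$ or $f'''$ is bounded. Section 4 discusses other domains and some consequences. Beyond basic analysis and probability, only Doob's maximal inequality is quoted.

## 1. Estimability

Let $\mathcal I$ be an interval of positive length, bounded or not. Let $\alpha(f)$ be the indicator that $f$ has a flat in $\mathcal I$, and $\beta(f)$ the indicator that $\rho^*(f)<\infty$. Under $\mathcal P_f$ the observations are i.i.d. with density $f$, and $T_n$ denotes a statistic of the first $n$.

**LEMMA 1.1.** *Let $\varphi_1,\varphi_2,\dots$ be bounded densities. Suppose that $T_n\to1$ in probability under every finite mixture of them. Then there is a uniformly convergent mixture $f=\sum_jp_j\varphi_j$, with all $p_j>0$, such that $\mathcal P_f\{T_n>1/2\}\ge1/(2e)$ for infinitely many $n$.*

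PROOF. Start with $a_1=1$ and $n_0=0$. Given $a_1,\dots,a_k$, put
$$s_k=\sum_{j\le k}a_j,\qquad f_k=\frac1{s_k}\sum_{j\le k}a_j\varphi_j .$$
Choose $n_k>n_{k-1}$ with $\mathcal P_{f_k}\{T_{n_k}>1/2\}\ge1/2$, and set
$$a_{k+1}=\frac{2^{-k}}{n_k+\|\varphi_{k+1}\|_\infty}.$$
Then $\sum_ja_j\varphi_j$ converges uniformly, and $s=\sum_ja_j$ satisfies $s\le s_k+1/n_k\le s_k(1+1/n_k)$. Hence the density $f=s^{-1}\sum_ja_j\varphi_j$ obeys
$$f\ge\frac{f_k}{1+1/n_k}.$$
The joint density of $n_k$ observations under $f$ is therefore at least $1/e$ times their joint density under $f_k$. Thus $\mathcal P_f\{T_{n_k}>1/2\}\ge1/(2e)$ for every $k$. ∎

**THEOREM 1.2** (FM, Theorem 1.5). *Neither $\alpha$ nor $\beta$ has an estimate that is consistent in probability at every $f\in\mathcal{CD}(\mathcal I)$. The same therefore holds for any larger class.*

PROOF. Cut the interior of $\mathcal I$ into infinitely many bounded cells, using a doubly infinite increasing sequence that tends to the ends of $\mathcal I$. Enumerate the cells, and let $\varphi_j$ be the symmetric triangular density on the $j$th.

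A finite mixture of the $\varphi_j$ lies in $\mathcal{CD}(\mathcal I)$, vanishes on some cell, and has finitely many modes. So $\alpha=\beta=1$ there, and a consistent estimate $T_n$ of either functional satisfies the hypothesis of Lemma 1.1.

The resulting $f$ lies in $\mathcal{CD}(\mathcal I)$ by uniform convergence. It has a mode in every cell and a nonzero slope on every half cell, so $\alpha(f)=\beta(f)=0$. But $T_n$ does not tend to $0$ in $\mathcal P_f$-probability. ∎

## 2. General results

For a real function $u$ and $\epsilon\ge0$, let $N(u,\epsilon)$ be the supremum of the integers $k\ge0$ for which there are points
$$a_1<b_1<\dots<a_k<b_k\qquad\text{with}\qquad u(a_i)>\epsilon,\quad u(b_i)<-\epsilon .$$
Thus $N(f',\epsilon)$ is FM's number of substantial modes, $\rho(\mathcal S(f,\epsilon))$. It is nonincreasing in $\epsilon$.

**LEMMA 2.1.** *If $f$ is a differentiable density on $\mathbb R$, then $\rho^*(f)=N(f',0)$, whether finite or infinite.*

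PROOF. The function $f$ is constant on any interval of local maxima. Indeed, on each compact subinterval its set of minimizers is both closed and relatively open.

Suppose $a<b$ and $f'(a)>0>f'(b)$. The maximum $m$ of $f$ on $[a,b]$ exceeds $f(a)$ and $f(b)$. A component $J$ of $\{x\in[a,b]:f(x)=m\}$ is then a closed interval of local maxima inside $(a,b)$. Any interval of local maxima containing $J$ has $f=m$ on it, so it misses $a$ and $b$ and equals $J$. Hence $(a,b)$ contains a mode, and $N(f',0)\le\rho^*(f)$.

Conversely, let $J$ be a mode with a finite left endpoint $c$. For all small $\eta>0$ we have $f\le f(c)$ on $[c-\eta,c]$. Equality cannot hold throughout, or $J$ could be enlarged. By the mean value theorem, $f'>0$ somewhere in $(c-\eta,c)$. Symmetrically, $f'<0$ at points arbitrarily close to, and beyond, a finite right endpoint.

Since $f$ is not constant, $J$ has a finite endpoint. We have just seen that $f$ takes smaller values near that endpoint, so $f$ is a positive constant on $J$. Thus $J$ is bounded. Distinct modes are disjoint by maximality, so any $k$ of them lie in disjoint open intervals. Each interval contains points $a<b$ with $f'(a)>0>f'(b)$, which gives $N(f',0)\ge k$. ∎

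**THEOREM 2.2** (FM, Theorems 2.4 and 2.5). *Let $f$ be a differentiable density on $\mathbb R$, let $u_n$ be any estimate of $f'$, and let $\epsilon>0$. On the event $\|u_n-f'\|_\infty\le\epsilon/2$,*
$$N(f',3\epsilon/2)\le N(u_n,\epsilon)\le\rho^*(f),\tag{2.1}$$
$$N(u_n,3\epsilon/2)\le N(f',\epsilon)\le N(u_n,\epsilon/2).\tag{2.2}$$
*If $\rho^*(f)<\infty$, there is $\epsilon_0(f)>0$ such that, for $3\epsilon/2<\epsilon_0(f)$, the same event implies*
$$N(u_n,\epsilon)=\rho^*(f).\tag{2.3}$$

PROOF. For $\eta\ge0$,
$$\|u-v\|_\infty\le\delta\quad\Longrightarrow\quad N(u,\eta+\delta)\le N(v,\eta),\tag{2.4}$$
because points that serve for the left side also serve for the right. Apply this with $\delta=\epsilon/2$ and $\eta\in\{\epsilon/2,\epsilon\}$, taking $u_n$ and $f'$ in both orders. Together with $N(f',\epsilon/2)\le N(f',0)=\rho^*(f)$, this gives (2.1) and (2.2).

If $\rho^*(f)<\infty$, choose $2\rho^*(f)$ points realizing $N(f',0)$, and let $\epsilon_0(f)$ be the least value of $|f'|$ among them. For $3\epsilon/2<\epsilon_0(f)$ the two ends of (2.1) coincide. ∎

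Each conclusion therefore has probability at least $\mathcal P\{\|u_n-f'\|_\infty\le\epsilon/2\}$. FM state this with the smaller event $\|u_n-f'\|_\infty<\epsilon/4$. The factor of two is used in the next section.

## 3. Histogram and kernel estimates

Let $X_1,\dots,X_n$ be i.i.d. with density $f$, distribution function $F$ and empirical distribution function $F_n$. We use Doob's maximal inequality: a nonnegative submartingale $Y_1,\dots,Y_m$ satisfies $\mathcal P\{\max_jY_j\ge\lambda\}\le\mathcal EY_m/\lambda$ for $\lambda>0$.

**LEMMA 3.1.** *For $s>0$, $\ \mathcal P\{\|F_n-F\|_\infty>s\}\le4e^{-ns^2/2}$.*

PROOF. Passing to $F(X_i)$, we may take the observations uniform on $[0,1]$. Given the observations that exceed $t$, the other $nF_n(t)$ are uniform on $[0,t]$. So the conditional mean of $F_n(r)$ is $(r/t)F_n(t)$ for $r\le t$, and
$$M(t)=\frac{F_n(t)-t}{t}$$
is a martingale as $t$ decreases from $1$ to $1/2$. Its last value $M(1/2)$ is the average of $n$ independent symmetric signs. Apply Doob's inequality to $e^{\pm nsM}$ on finite grids, and refine the grids using right continuity. For either sign,
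$$\mathcal P\Big\{\sup_{1/2\le t\le1}\pm M(t)>s\Big\}\le e^{-ns^2}(\cosh s)^n\le e^{-ns^2/2}.$$
Since $|F_n(t)-t|\le|M(t)|$, this deals with $[1/2,1]$. Replacing $X_i$ by $1-X_i$ deals with $[0,1/2]$. Add the four bounds. ∎

For each $x\in\mathbb R$, let $w_x$ be an absolutely continuous probability density with mean $x$. Assume that it has a left-continuous derivative $w_x'$ of total variation at most $V$, and that
$$m_j=\sup_x\int|y-x|^jw_x(y)\,dy<\infty,\qquad j=1,2.$$
Consider the estimate
$$u_n(x)=-\frac1n\sum_{i=1}^nw_x'(X_i).$$
FM's two smoothness conditions, with a bias bound $b$ for each, are
$$f''\text{ exists and is bounded on }\mathbb R,\qquad b=m_1\|f''\|_\infty;\tag{3.1}$$
$$f'''\text{ exists and is bounded on }\mathbb R,\qquad b=\tfrac12m_2\|f'''\|_\infty.\tag{3.2}$$

**LEMMA 3.2.** *Under (3.1) or (3.2), $\ \|u_n-f'\|_\infty\le b+V\|F_n-F\|_\infty$.*

PROOF. The functions $w_x$ and $w_x'$ are bounded, and $f'$ grows at most quadratically. So $w_xf$, $w_x'f$ and $w_xf'$ are integrable, and two integrations by parts give
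$$u_n(x)=-\int w_x'\,dF-\int w_x'\,d(F_n-F)=\int w_xf'+\int(F_n-F)\,dw_x' .$$
The last integral is at most $V\|F_n-F\|_\infty$ in absolute value. Taylor's formula for $f'$ at $x$ gives $|\int w_xf'-f'(x)|\le b$. Under (3.2) the linear term vanishes because $w_x$ has mean $x$. ∎

**THEOREM 3.3.** *Assume (3.1) or (3.2), and let $0<\gamma\le\epsilon/4-b/2$. With probability at least*
$$1-4\exp\{-2n(\gamma/V)^2\},\tag{3.3}$$
*both (2.1) and (2.2) hold, and so does (2.3) if $\rho^*(f)<\infty$ and $3\epsilon/2<\epsilon_0(f)$.*

PROOF. By Lemma 3.1, the event $\|F_n-F\|_\infty\le2\gamma/V$ has probability at least (3.3). On it, Lemma 3.2 gives $\|u_n-f'\|_\infty\le b+2\gamma\le\epsilon/2$. Apply Theorem 2.2. ∎

It remains to recognize FM's two estimates. The *kernel estimate* is
$$u_n(x)=\frac1{nh^2}\sum_{i=1}^nK'\Big(\frac{x-X_i}h\Big),$$
where $K$ is a symmetric, twice differentiable density with finite variance and $K''$ integrable.

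For the *histogram estimate*, let $p_i$ be the proportion of observations in $(i/c,(i+1)/c]$, for $i\in\mathbb Z$. Then $u_n$ is the linear interpolant of the values $u_n(i/c)=c^2(p_i-p_{i-1})$.

FM's constants for these estimates are:

| Estimate | $V$ | $B$ under (3.1) | $B$ under (3.2) |
|---|---|---|---|
| Kernel | $h^{-2}\Vert K''\Vert_1$ | $h\Vert f''\Vert_\infty\int\vert z\vert K(z)\,dz$ | $h^2\Vert f'''\Vert_\infty\int z^2K(z)\,dz$ |
| Histogram | $4c^2$ | $\frac{13}{24}c^{-1}\Vert f''\Vert_\infty$ | $\frac5{24}c^{-2}\Vert f'''\Vert_\infty$ |

**THEOREM 3.4** (FM, Theorems 3.3 and 3.6). *Assume (3.1) or (3.2). For either estimate, the conclusion of Theorem 3.3 holds with the tabulated $V$ and with $\gamma=\epsilon/4-B$, whenever this is positive.*

PROOF. It suffices to find weights $w_x$ that give the estimate, with the tabulated $V$ and with $b\le2B$.

For the kernel, take $w_x(y)=h^{-1}K((x-y)/h)$. The variation of $w_x'$ is $h^{-2}\|K''\|_1$, and $m_j=h^j\int|z|^jK(z)\,dz$. Thus $b\le B$.

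For the histogram, write $x=(i+t)/c$ with $0\le t<1$. With $\Lambda(z)=(1-|z|)_+$, take
$$w_x(y)=(1-t)\,c\Lambda(cy-i)+t\,c\Lambda(cy-i-1).$$
The left derivative of $c\Lambda(cy-i)$ equals $c^2$ on cell $i-1$, equals $-c^2$ on cell $i$, and vanishes elsewhere. So these weights give the histogram estimate, and the variation of $w_x'$ is at most $4c^2$.

Moreover, $w_x$ is the density of $(i+\xi+Z)/c$, where $\xi$ is Bernoulli with mean $t$ and $Z$ is independent of $\xi$ with density $\Lambda$. Its mean is $x$, and
$$m_2=\sup_t\frac{t(1-t)+1/6}{c^2}=\frac5{12c^2},\qquad m_1\le\sqrt{m_2}<\frac1c.$$
Thus $b\le2B$ in both cases. ∎

FM's bounds are (3.3) with $4\sqrt2$ in place of $4$, so they follow.

## 4. Remarks

*Remark 0.* Section 2 extends to any differentiable function on an interval, such as a regression function. The proof of Lemma 2.1 shows that $N(f',0)$ counts the modes that are compact subsets of the interior. So (2.1) and (2.2) always hold, and (2.3) holds as stated when every mode is of this kind. That restriction is necessary, for FM's statement as well: the density $2x$ on $[0,1]$ has a mode but no downcrossing.

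*Remark 1.* FM write the histogram estimate on $[0,1]$ only. If $f$ vanishes outside $[0,1]$ and satisfies (3.1) or (3.2), setting $u_n=0$ outside $[0,1]$ can only reduce the error. Theorem 3.4 therefore covers this version. Smoothness across the endpoints cannot be dropped. For the uniform density, $u_n(0)\to c$ and $u_n(1)\to-c$ almost surely for a fixed integer $c$, so (2.2) eventually fails when $3\epsilon/2<c$.

*Remark 2.* Assume (3.1) or (3.2) and $\rho^*(f)<\infty$. Take $h=1/c=n^{-1/8}$ and $\epsilon_n=n^{-1/10}$. The exponent in (3.3) is then of order $n^{3/10}$. By the Borel–Cantelli lemma, almost surely $N(u_n,\epsilon_n)=\rho^*(f)$ for all large $n$.

*Remark 3.* For $0<\delta\le\epsilon$, inequality (2.4) gives $N(u_n,\epsilon+\delta)\le N(f',\epsilon)\le N(u_n,\epsilon-\delta)$ whenever $\|u_n-f'\|_\infty\le\delta$. This contains FM's Theorem 4.1. Their Lemmas 3.2 and 3.5, which bound the probability of an error above $\epsilon/4$, are not reproved here, because the theorems no longer need them.
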